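# Mode collapse in PCF-GAN: a sharp entropy bound for imitating a random walk at every unitary order

Claude

*Autonomous unpublished manuscript*

## Abstract

The path characteristic function (PCF) distance is the discriminator of PCF-GAN. It separates any two laws on the path space once its unitary order is large enough, which suggests that a large order should rule out mode collapse. We determine how far this is true when the data are an $N$-step simple random walk. The discriminator is optimised over all orders $m$ and all parameters, and its Hilbert–Schmidt norm is divided by $\sqrt m$. For large $N$ and $2^{-N^{1/3}}\le\varepsilon\le1/3$, the least entropy of a real-valued series on the same grid within distance $\varepsilon$ of the walk is
$$\Theta\Big(\log N\cdot\log\frac{\log N}{\varepsilon}\Big).$$
At fixed accuracy, $N^{\Theta(\log\log N)}$ paths are therefore necessary and sufficient, out of $2^N$. The upper bound adapts a known pseudorandom generator, and our main contribution is the lower bound. We also prove the same lower bound for permutation branching programs of unbounded width in spectral norm. This shows that the $\log N\log\log N$ term in the seed length of Hoza, Pyne and Vadhan is necessary for every generator in that model.

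## 1 Introduction

A generative adversarial network (GAN) can lose most of the diversity of its data without the discriminator noticing. For time series, Lou, Li and Ni [11] proposed PCF-GAN, whose discriminator compares expected developments of paths into the unitary group $U(m)$. Building on [5], they show that any two distinct laws are separated at some order $m$. This statement is qualitative. It leaves open how much diversity a small PCF loss guarantees.

We study this question under conditions that favour the discriminator. It sees both laws exactly, chooses its order freely, and optimises its parameters without a norm constraint. The data are a simple random walk, which has $N$ bits of entropy. We find that such a discriminator enforces only order $\log N\log\log N$ bits at fixed accuracy, and that it does enforce this many.

Our contributions are the following:

- a lower bound, sharp up to a constant, on the entropy of any series on the data grid that imitates the walk at all orders in the normalised Hilbert–Schmidt norm (Theorem 3.1);
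- an elementary version for permutation matrices and the operator norm, with a bound on the order required (Theorem 3.4);
- a proof that, with high probability, the same discriminator rejects the empirical measure of up to $2^{N/300}$ genuine samples (Proposition 3.3).

**Related work.** Arora et al. [3] showed that a Lipschitz discriminator with $p$ parameters is fooled by $\widetilde O(p/\varepsilon^2)$ samples. That bound grows with $m$. At a fixed order, the positive version [15] of Thom's almost laws [14] shows that even two deterministic series can be almost indistinguishable. Neither result concerns all orders at once.

The closest work is on pseudorandomness. Hoza, Pyne and Vadhan [7] proved that the Impagliazzo–Nisan–Wigderson (INW) generator [9] fools permutation branching programs of unbounded width with seed length $O(\log N\log(\log N/\varepsilon))$. They also showed that a random generator fails, and that every generator needs $\widetilde\Omega(\log N\log(1/\varepsilon))$ bits. For fixed $\varepsilon$, this leaves a gap between $\log N$ and $\log N\log\log N$. In [8] they closed the gap in spectral norm for analyses of the INW generator that use only spectral expansion. To our knowledge, no lower bound of order larger than $\log N$ was known for arbitrary generators at fixed error.

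Our test at a single scale develops the matching test of [7]. There are two new steps. We accumulate tests across scales, and we make them act on a constant fraction of all dimensions, as the normalised Hilbert–Schmidt norm requires. The second step uses the residual finiteness of small cancellation groups [1, 13]. Our upper bound is that of [7], proved for unitary matrices by the singular value method of [2, 4].

## 2 Preliminaries

Logarithms and the Shannon entropy $H$ are in base 2. A law that is not discrete has infinite entropy. For an $m\times m$ matrix, $\|A\|$ is the operator norm, $\tau(A)=\operatorname{tr}(A)/m$, and $\|A\|_2=\|A\|_{\rm HS}/\sqrt m$. Thus $|\tau(A)|\le\|A\|_2\le\|A\|$.

### 2.1 The PCF distance over all orders

We identify a real-valued series on the grid $\{i/N\}_{i=0}^N$, starting at zero, with its increments $y\in\mathbb R^N$. As in [11], we interpolate linearly and add time as a coordinate. For a linear map $M:\mathbb R^2\to\mathfrak u(m)$, the unitary feature of $y$ and the PCF of a random series $Y$ are
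$$\mathcal U_M(y)=e^{M(1/N,\,y_1)}\cdots e^{M(1/N,\,y_N)},\qquad \Phi_Y(M)=\mathbb E\,\mathcal U_M(Y).$$
For a distribution $\mathcal M$ of such maps, ${\rm PCFD}^2_{\mathcal M}(X,Y)=\mathbb E_{M\sim\mathcal M}\|\Phi_X(M)-\Phi_Y(M)\|_{\rm HS}^2$.

**Definition 2.1.** The fully trained PCF distance is
$$D(X,Y)=\sup_m\sup_{\mathcal M}\frac{{\rm PCFD}_{\mathcal M}(X,Y)}{\sqrt m}=\sup_m\sup_M\|\Phi_X(M)-\Phi_Y(M)\|_2 .$$

The divisor $\sqrt m$ is the Hilbert–Schmidt norm of every unitary feature. Without it, direct sums would make the supremum infinite for any two distinct laws.

Throughout, $\Sigma=\{-1,+1\}$ and $X$ is uniform on $\Sigma^N$. Rescaling space only rescales $M$, so the step size plays no role.

### 2.2 Programs

**Definition 2.2.** A *program* of length $\ell$ is a family of unitary matrices $V_{t,\pm}$, $1\le t\le\ell$, of a common size. Its value on $y\in\Sigma^\ell$ is $V(y)=V_{1,y_1}\cdots V_{\ell,y_\ell}$. It is an *orthogonal* or a *permutation* program if all its matrices are of that kind.

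Fixed matrices inserted between steps can be absorbed into a program. Lemma A.1 turns programs into unitary features.

## 3 The entropy enforced by the PCF loss

### 3.1 A sharp bound

**Theorem 3.1 (Entropy needed at all orders).** There are absolute constants $c,C>0$ such that the following hold for all large $N$ and all $2^{-N^{1/3}}\le\varepsilon\le1/3$.

1. Every $\mathbb R^N$-valued $Y$ with $D(X,Y)\le\varepsilon$ satisfies $H(Y)\ge c\log N\log(\log N/\varepsilon)$.
2. Some $\Sigma^N$-valued $Y$ with $D(X,Y)\le\varepsilon$ takes at most $N^{C\log(\log N/\varepsilon)}$ values.

Part 1 makes no assumption on the architecture of the generator, and its increments may be arbitrary real numbers. Part 2 holds in a stronger form.

**Proposition 3.2 (A collapsed generator).** The series in Theorem 3.1(2) can be chosen so that, for every $m$ and $M$,
$$\|\Phi_Y(M)-\Phi_X(M)\|\le\varepsilon,\qquad \|\Phi_Y(M)-\Phi_X(M)\|_{\rm HS}^2\le\varepsilon^2\,\mathbb E\|\mathcal U_M(X)-\Phi_X(M)\|_{\rm HS}^2 .$$

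For every $M$, the error of this one generator is thus at most the root mean square error of a fresh batch of $\varepsilon^{-2}$ genuine samples. A sample behaves very differently once $M$ may depend on it.

**Proposition 3.3 (Genuine samples are rejected).** Let $\widehat X$ follow the empirical law of $s\le2^{N/300}$ independent copies of $X$. With probability tending to one, $D(X,\widehat X)\ge1-o(1)$.

### 3.2 Permutation discriminators

**Theorem 3.4 (Operator norm).** For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following hold for all large $N$ and every $\Sigma^N$-valued $Y$.

1. Let $2^{-N^{1/3}}\le\varepsilon\le1-\eta$. If $\|\mathbb EV(Y)-\mathbb EV(X)\|\le\varepsilon$ for all permutation programs $V$ of length $N$, then $H(Y)\ge c_\eta\log N\log(\log N/\varepsilon)$.
2. If $Y$ takes $s\le N^{c_\eta\log\log N}$ values, then $\|\Phi_Y(M)-\Phi_X(M)\|>1-\eta$ for some $M$ of order at most $s(N+1)^3$.

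Seed length is at least entropy, so part 1 matches the upper bound of [7]. Part 2 also holds for the unnormalised distance of [11], since $\|A\|_{\rm HS}\ge\|A\|$.

## 4 Constructing the discriminator

Fix a law $\nu$ on $\Sigma^N$. Draw a word from $\nu$ and an independent uniform starting position. The *window* $W_\ell$ consists of the next $\ell\le N$ letters, read cyclically. Each sub-block of a window has the law of a window of its own length. Put
$$h(\ell)=H(W_\ell),\qquad \bar H=H(\nu)+\log N,$$
so that $h(\ell)\le\bar H$. Write $R_\ell$ for a uniform word in $\Sigma^\ell$.

### 4.1 Testing at one scale

If $\bar H$ is small, then at most scales a fixed fraction of a window leaves little uncertainty about the rest. This gives a set of likely words with short overlaps.

**Definition 4.1.** Let $k$ divide $n$, and cut words of length $n$ into $k$ equal consecutive segments. A set $S\subset\Sigma^n$ is *$k$-separated* if any two of its words differ in every segment. In particular, $|S|\le2^{n/k}$.

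**Lemma 4.2 (Selection).** Let $Z$ be a random word with segments $Z_1,\dots,Z_k$, and suppose that $H(Z\mid Z_i)\le\kappa$ for all $i$. Let $g\in[0,1]$ be a random variable on the same space with $\mathbb Eg\ge\varphi>0$. Then some $k$-separated subset $S$ of the support of $Z$ satisfies
$$\mathbb E[g\,\mathbf 1_{Z\in S}]\ge\frac{\varphi}{k}\,2^{-k\kappa/\varphi}.$$

On a separated set, the values of a program can be prescribed approximately.

**Lemma 4.3 (Interpolation).** Let $S\subset\Sigma^n$ be $128$-separated.

1. There is an orthogonal program $\chi$ with $\chi(z)=I$ for $z\in S$ and $\tau(\chi(z))=0$ for $z\notin S$.
2. Given matrices $\rho_z\in O(d)$ for $z\in S$, there is an orthogonal program $\pi$ on some $\mathbb R^d\otimes\mathbb R^{d'}$ whose partial trace $\bar\pi=(\mathrm{id}\otimes\tau)\pi$ satisfies $\|\bar\pi(z)-\rho_z\|\le1/4$ for $z\in S$ and $\bar\pi(z)=0$ for $z\notin S$.

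Selection and part 1 give a test with advantage $2^{-O(\bar H/\log N)}$. This accounts for the term $\log N\log(1/\varepsilon)$.

### 4.2 Accumulating tests across scales

For the term $\log N\log\log N$, we combine many tests that rarely succeed. We split the state space into two halves and let amplitude leak slowly from the first into the second. Between two consecutive blocks we place a long gap. When the gap word lies in a chosen separated set, interpolation aligns the amplitude lost in the first block so that the second block returns part of it. Otherwise the losses accumulate, and a larger scale may still repair them.

For a program on $\mathbb R^2\otimes E$, write
$$V(y)=\begin{pmatrix}a(y)&b(y)\\c(y)&d(y)\end{pmatrix},\qquad\alpha(y)=\tau(a(y)).$$

**Proposition 4.4 (Multiscale test).** For every $\eta>0$ there is $c'_\eta>0$ such that the following holds for all large $N$. If $H(\nu)\le c'_\eta\log N\log\log N$, then some orthogonal program of length $\ell\le\sqrt N$ on a space $\mathbb R^2\otimes E$ satisfies
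$$\mathbb E\alpha(W_\ell)\ge1-\eta,\qquad\mathbb E\alpha(R_\ell)\le\eta .$$

## 5 Conclusion & Broader impact

**Conclusion.** For a simple random walk and fixed accuracy $\varepsilon\le1/3$, the fully trained PCF distance certifies $N^{\Theta(\log\log N)}$ modes. No choice of order, number of linear maps or training method improves this guarantee.

**Limitation and future work.** The results concern the simple random walk and the basic PCF discriminator, without the learned embedding of [11]. We give no bound on the order used in Theorem 3.1(1), which comes from residual finiteness. Theorem 3.4 measures error in operator norm, and it does not settle the fixed-error problem for branching programs with a single start and a single accept vertex. Gaussian increments under a norm constraint on $M$ are a natural next case.

**Broader impact.** A small normalised PCF loss should not be read as evidence that a generator has retained the entropy of its data, even when the order is large.

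---

Appendix A collects the tools and proves Lemmas 4.2 and 4.3. Appendix B proves the lower bounds. Appendix C treats the collapsed generator and the empirical measure.

## A Preliminaries

### A.1 Windows and clocks

The increment $h(\ell+1)-h(\ell)$ is the entropy of a letter given the $\ell$ preceding letters. It is nonnegative and nonincreasing in $\ell$. Hence
$$0\le h(n+r)-h(n)\le r\bar H/n\qquad(n+r\le N).\tag{1}$$

**Lemma A.1.** For every program $V$ of length $\ell\le N$ there is a map $M$ such that, for $x\in\Sigma^N$, the matrix $\mathcal U_M(x)$ is block diagonal, with one block for each of the $N$ cyclic windows $y$ of $x$ of length $\ell$. This block has the same trace as $V(y)$,and it equals $V(y)$ if the window does not wrap around.

*Proof.* The vectors $(1/N,\pm1)$ are linearly independent, and $\exp:\mathfrak u(m)\to U(m)$ is onto. So the two step matrices $U_\pm=e^{M(1/N,\pm1)}$ can be any unitaries. Put $V_{t,\pm}=I$ for $\ell<t\le N$, read $t$ modulo $N$, and take
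$$U_\pm=\sum_te_te_{t+1}^*\otimes V_{t,\pm}.$$
Block $t$ of $\mathcal U_M(x)$ is $V_{t,x_1}V_{t+1,x_2}\cdots V_{t+N-1,x_N}$. After identity factors are deleted, this is $V(y)$, or a cyclic rearrangement of its factors if the window wraps around. ∎

### A.2 Selection

*Proof of Lemma 4.2.* Give each word $z$ in the support an independent exponential clock of rate $\mathbb P(Z=z)$. Keep $z$ if its clock rings first among the words that agree with $z$ in some segment. The kept words form a separated set.

Put $r_i(z)=\mathbb P(Z_i=z_i)/\mathbb P(Z=z)\ge1$. The probability of keeping $z$ is at least
$$\frac1{\sum_ir_i(z)}\ge\frac1{k\prod_ir_i(z)}.$$
The variable $J=\sum_i\log r_i(Z)$ is nonnegative and has mean $\sum_iH(Z\mid Z_i)\le k\kappa$. Jensen's inequality under the measure weighted by $g$ gives
$$\mathbb E[g2^{-J}]\ge(\mathbb Eg)\,2^{-\mathbb E[gJ]/\mathbb Eg}\ge\varphi\,2^{-k\kappa/\varphi}.$$
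So the claim holds on average over the clocks, and hence for some outcome. ∎

### A.3 Interpolation

In a free product, length is counted in syllables. The condition $C'(1/12)$ requires every piece to be shorter than one twelfth of a relator containing it; see [12, §V.9].

**Theorem A.2 (Published results).** Let $P$ be a free product of finitely many finite groups. Let $G$ be its quotient by finitely many cyclically reduced relators of common length $r>12$, whose symmetrisation satisfies $C'(1/12)$ over $P$.

1. Every nontrivial element of $\ker(P\to G)$ has a reduced factorisation $usv$, where $|s|>3r/4$ and $st$ is a reduced factorisation of a cyclic permutation of a relator or its inverse.
2. The group $G$ is residually finite.

Part 1 is [12, Theorem V.9.3]. It gives a Dehn presentation, so $G$ is hyperbolic. By the main theorem of [13], $G$ acts properly and cocompactly on a CAT(0) cube complex. Hyperbolic groups with such an action are virtually special, hence residually finite, by [1, Theorem 1.1].

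Part 1 has two consequences that we need. First, every factor of $P$ embeds in $G$. Second, a nontrivial kernel element $usv$ of length at most $r$ is conjugate to a relator or its inverse. Indeed, $ut^{-1}v$ is a kernel element of length less than $r/2$, so it is trivial, and therefore $usv=u(st)u^{-1}$.

*Proof of Lemma 4.3.* Write $n=128n'$. Let $F$ be the free product of $2n$ groups of order two, with generators $g_{t,\pm}$. Put $w(z)=g_{1,z_1}\cdots g_{n,z_n}$.

**Part 1.** Impose the relators $w(z)$, $z\in S$. The time indices prevent two consecutive syllables from matching in different positions or in opposite orientations. By separation, a common cyclic subword of two distinct relators contains no whole segment. Allowing for one partial syllable at each end, every piece has length at most $2n'+2<n/12$. So Theorem A.2 applies.

If $w(z)$ is trivial in the quotient, it is conjugate to $w(\tilde z)^{\pm1}$ for some $\tilde z\in S$. Abelianising $F$ gives $z=\tilde z$. By residual finiteness, some finite quotient keeps every $w(z)$ with $z\notin S$ nontrivial. Its regular representation gives $\chi$.

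**Part 2.** We first approximate left multiplication by $\rho_z$ with a permutation, in the spirit of [10]. Partition $O(d)$ into finitely many measurable cells of diameter at most $1/8$. Take independent Haar samples $\psi(\omega)$, indexed by a large finite set $\Omega$. For each $z\in S$, the points $\rho_z\psi(\omega)$ are also Haar samples. By the law of large numbers, we can fix the samples and choose permutations $q_z$ of $\Omega$ such that $\psi(q_z\omega)$ and $\rho_z\psi(\omega)$ share a cell for at least $15/16$ of all $\omega$. Then
$$\Big\|\frac1{|\Omega|}\sum_\omega\psi(q_z\omega)\psi(\omega)^{-1}-\rho_z\Big\|\le\frac18+\frac2{16}=\frac14.\tag{2}$$
Let $Q={\rm Sym}(\Omega)\times\mathbb Z/2$ act on $\Omega$ through its first factor. Regard each $q_z$ as an element of $Q$ with nontrivial second coordinate.

Split $w(z)=w'(z)w''(z)$ into halves. On $F*Q$, impose the relators
$$w'(z)q_z^{-1},\qquad w''(z)q_z\qquad(z\in S).$$
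They have length $64n'+1$. As above, pieces have length at most $2n'+3$, which is less than $(64n'+1)/12$. Hence there is a finite quotient $K$ in which $Q$ embeds.

Let $\lambda$ be the left regular representation of $K$. Fix $\omega_0\in\Omega$ and representatives $v$ of the cosets $Qv$, and put $p(qv)=q\omega_0$. The map $p:K\to\Omega$ is $Q$-equivariant and has fibres of equal size. On $\mathbb R^d\otimes\mathbb R^K$, define $\Psi=\sum_{g\in K}\psi(p(g))\otimes e_ge_g^*$, and let $\lambda$ act on the second factor. As in Fell's absorption principle, we conjugate by $\Psi$ and set
$$\pi(z)=\big[\Psi\,\lambda(w'(z))\,\Psi^{-1}\lambda(w''(z))\big]\otimes\chi(z).$$
This is an orthogonal program. For $z\notin S$, its partial trace vanishes by part 1. For $z\in S$, the bracket equals $\Psi\lambda(q_z)\Psi^{-1}\lambda(q_z)^{-1}$. This matrix is block diagonal with blocks $\psi(q_zp(g))\psi(p(g))^{-1}$, so (2) gives the claim. ∎

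## B Lower bounds

### B.1 Permutation discriminators

*Proof of Theorem 3.4.* Let $\nu$ be the law of $Y$. A *test* is a permutation program on a finite set $\Omega$, together with a nonempty subset $T$. Let $\pi_y$ be the permutation obtained by reading $y$, and put
$$f(y)=|\pi_y(T)\setminus T|/|T|.$$
Then $1-f(y)=\langle\xi,V(y)\xi\rangle$ for the unit vector $\xi=\mathbf 1_T/\sqrt{|T|}$. At every length there is a test with $|T|=1$ and $f\equiv1$: swap two points once, whatever the input.

**Step 1: one recursion.** Take a test of length $\ell$ and a $4$-separated set $S\subset\Sigma^{4\ell}$. Regard $\Sigma^\ell$ as a group under coordinatewise multiplication. The new test has
$$\Omega'=\{1,2\}\times\Omega\times\Sigma^\ell,\qquad T'=\{1,2\}\times T\times\{\mathbf 1\}.$$
On an input with quarters $y_1,y_2,y_3,y_4$, it performs the following operations.

1. On side 1, apply $\pi_{y_1}$ to the $\Omega$-coordinate.
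2. At points $(1,\omega,\cdot)$ with $\omega\notin T$, multiply the last coordinate by $y_2$.
3. Apply a fixed involution $\iota$.
4. At points $(2,\omega,\cdot)$ with $\omega\notin T$, multiply the last coordinate by $y_3$.
5. On side 2, apply $\pi_{y_4}$ to the $\Omega$-coordinate.

To define $\iota$, for each $y\in S$ pair as many points as possible between
$$\{(1,\omega,y_2):\omega\in\pi_{y_1}(T)\setminus T\}\quad\text{and}\quad\{(2,\omega,y_3):\omega\in\pi_{y_4}^{-1}(T)\setminus T\}.$$
These sets have sizes $f(y_1)|T|$ and $f(y_4)|T|$. Separation makes the pairs for different $y$ disjoint. The involution swaps all pairs and fixes everything else.

Points that return to $T$ under their own copy of the old test return to $T'$. Thus the new failure fraction satisfies
$$f'(y)\le\tfrac12\big(f(y_1)+f(y_4)\big).$$
Equality holds unless $(y_2,y_3)$ is the middle half of a word in $S$. For uniform input, this exception has probability at most $|S|2^{-2\ell}\le2^{-\ell}$. If $y\in S$, all points paired for $y$ also return, so $f'(y)=\frac12\max(f(y_1),f(y_4))$. With $g=\frac12(f(y_1)^2+f(y_4)^2)$, we obtain
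$$f'^2\le g-\tfrac12g\,\mathbf 1_S,\qquad\mathbb Ef'(R_{4\ell})\ge\mathbb Ef(R_\ell)-2^{-\ell}.\tag{3}$$

**Step 2: many scales.** Put $L=\lfloor\log N/10\rfloor$ and $\ell_j=4^j\lceil\sqrt N\rceil$, so that $\ell_L=o(N)$. The numbers $\kappa_j=h(\ell_{j+1})-h(\ell_j)$, $0\le j<L$, sum to at most $\bar H$.

Start with $f_0\equiv1$ and apply Step 1 a total of $L$ times. At each stage, choose $S$ to maximise $\mathbb E[g\mathbf 1_S]$ under the window law. By (3), the numbers $\varphi_j=\mathbb Ef_j(W_{\ell_j})^2$ are nonincreasing. If $\varphi_L\ge\eta^2/4$, then Lemma 4.2 and convexity give
$$1\ge\sum_{j<L}(\varphi_j-\varphi_{j+1})\ge\frac{\eta^2}{32}\sum_{j<L}2^{-16\kappa_j/\eta^2}\ge\frac{\eta^2L}{32}\,2^{-16\bar H/(\eta^2L)}.$$
For a small enough $c=c(\eta)$ and large $N$, this is impossible when $H(\nu)\le c\log N\log\log N$. In that case $\mathbb Ef_L(W_{\ell_L})<\eta/2$, whereas $\mathbb Ef_L(R_{\ell_L})=1-o(1)$.

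Only a fraction $o(1)$ of windows wrap around. Hence the test, placed at some fixed position and padded by identity steps, satisfies
$$\mathbb E[1-f(Y)]-\mathbb E[1-f(X)]>1-\eta.\tag{4}$$
Under the hypothesis of part 1, it follows that $H(\nu)>c\log N\log\log N$.

**Step 3: small error.** Choose $j$ with $\kappa_j\le\bar H/L$. Apply Step 1 once to the test $f\equiv1$ of length $\ell_j$. Select $S$ by Lemma 4.2, using as weight the indicator that the window does not wrap around. This weight has mean at least $1/2$, and $1-f'=1/2$ on $S$.

At some fixed position, the mean of $1-f'$ under $\nu$ is therefore at least $2^{-4-8\kappa_j}$. Under the uniform law it is at most $2^{-\ell_j}\le\varepsilon$. So $2^{-4-8\kappa_j}\le2\varepsilon$, which gives
$$\bar H\ge\tfrac L8\big(\log(1/\varepsilon)-5\big).$$
Together with Step 2, this proves part 1.

**Step 4: the order.** Suppose that $Y$ takes $s$ values, so that $H(Y)\le\log s$ and (4) applies. Here $|T|=2^L\le N$. Make time part of the state. Retain the copies of $T$ at times $0$ and $N$, and the states and transitions used from $T$ by the $s$ words. At most $s(N+1)^2$ states remain, and each letter acts as a partial injection.

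Extend both partial injections to permutations. Adjoin a counter modulo $N+1$ that increases whenever an added transition is used. A trajectory of length $N$ starting with counter zero ends with counter zero only if it uses retained transitions throughout. Consider the matrix coefficient between the normalised indicators of the two copies of $T$, both with counter zero. It is at most $1-f$, with equality on the support of $Y$. So (4) persists. Taking the two permutations as the step matrices $U_\pm$ proves part 2. ∎

### B.2 The multiscale test

*Proof of Proposition 4.4.* Fix $\theta\in(0,1)$ with $3\sqrt\theta<\eta$ and $\exp(-\theta^{-1/2})<\eta$. We may assume that $c'_\eta\le1$. For large $N$, we have $\bar H\le2c'_\eta\log N\log\log N$.

**Step 1: the scales.** Put $k=128$ and $L=\lfloor\sqrt{\log N}/6\rfloor$. For an integer $1\le i\le L$, define
$$n_j=k^{\,i+(j+1)L},\qquad\kappa_j=h(n_j)-h(n_j/k)\qquad(0\le j<L).$$
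All these lengths are at most $N^{14/36}$. The exponents are distinct as $(i,j)$ varies, so the sum of $\kappa_j$ over both indices is at most $\bar H$. Choose $i$ with $\sum_j\kappa_j\le\bar H/L$. Then
$$\kappa_j\le2\bar H/L^2\quad\text{for at least }L/2\text{ indices }j.\tag{5}$$

Put $\ell_0=1$ and $\ell_{j+1}=2\ell_j+n_j$. A word of length $\ell_{j+1}$ has the form $y=y_1zy_2$, with *children* $y_1,y_2$ of length $\ell_j$ and a *gap* $z$ of length $n_j$. Induction gives $\ell_{j+1}\le2n_j$, and hence $\ell_j/n_j\le2k^{-L}$.

Let $W=W_{\ell_{j+1}}$ and let $Z$ be its gap. Let $\hat y(z)$ be a most likely value of $W$ given $Z=z$. Every probability vector $p$ satisfies $1-\max p\le H(p)$. Therefore (1) gives
$$\mathbb P(W\ne\hat y(Z))\le H(W\mid Z)\le4k^{-L}\bar H.\tag{6}$$

**Step 2: the programs.** Put $t_j=2^{j-L}\theta/64$. At level zero, take $E=\mathbb R$ and a fixed plane rotation with upper left entry $1-t_0$.

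Suppose that the level-$j$ program $V$ on $\mathbb R^2\otimes E$ is given. Define
$$\sigma(y)=\|a(y)-\alpha(y)I\|_2,\qquad\beta(y)=\tau\big((I-a(y)a(y)^*)^{1/2}\big).$$
We have $bb^*=I-aa^*$ and $c^*c=I-a^*a$, and these matrices have the same spectrum.

Let $S_j$ be a $k$-separated set of possible gaps, to be chosen in Step 5. For $z\in S_j$, write $\hat y(z)=\hat y_1z\hat y_2$. By polar decomposition, choose orthogonal matrices $\rho_z,\rho'_z$ such that $b(\hat y_1)\rho_z$ and $\rho'_zc(\hat y_2)$ are positive semidefinite. Their normalised traces are $\beta(\hat y_1)$ and $\beta(\hat y_2)$. Lemma 4.3(2) gives programs $\pi_1$ on $E\otimes E_1$ and $\pi_2$ on $E\otimes E_2$ that interpolate these two families.

The next program acts on $\mathbb R^2\otimes(E\otimes E_1)\otimes(E\otimes E_2)$ as follows.

- On $y_1$, it runs $V$ on $\mathbb R^2$ and the first copy of $E$.
- On $z$, it runs ${\rm diag}(I,\pi_1\otimes\pi_2)$.
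- On $y_2$, it runs $V$ on $\mathbb R^2$ and the second copy of $E$.

Suppressing identity factors, its upper left block is
$$a'(y)=a(y_1)\otimes a(y_2)+b(y_1)\pi_1(z)\otimes\pi_2(z)c(y_2).\tag{7}$$
Consequently,
$$\alpha'(y)=\alpha(y_1)\alpha(y_2)+\gamma(y),\qquad\gamma(y)=\tau\big(b(y_1)\bar\pi_1(z)\big)\,\tau\big(\bar\pi_2(z)c(y_2)\big).$$
If $P\succeq0$ and $\|B-I\|\le1/4$ are real matrices, then $\tau(PB)\ge\frac34\tau(P)$. Hence
$$\gamma(y)=0\ \text{ if }z\notin S_j,\qquad\gamma(y)\ge\tfrac12\beta(y_1)\beta(y_2)\ \text{ if }z\in S_j\text{ and }y=\hat y(z).\tag{8}$$

**Step 3: sound words.** Every word at level zero is *sound*. A word at level $j+1$ is sound if both children are sound and one of the two cases in (8) holds. By (6), a window at any level is unsound with probability at most
$$2^L\cdot4k^{-L}\bar H=o(1),$$
whatever sets $S_j$ are chosen.

We claim that sound words at level $j$ satisfy
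$$1-t_j\le\alpha\le1,\qquad\sigma\le4t_j.\tag{9}$$
The first bound follows by induction from $\gamma\ge0$. For the second, the first term of (7) has squared distance
$$\|a(y_1)\|_2^2\|a(y_2)\|_2^2-\alpha(y_1)^2\alpha(y_2)^2\le\sigma(y_1)^2+\sigma(y_2)^2$$
from the scalar matrices. Also, $\|b\|_2^2=\|c\|_2^2\le1-\alpha^2\le2t_j$, so the second term of (7) has norm at most $2t_j$. Thus $\sigma'\le(4\sqrt2+2)t_j\le4t_{j+1}$, which proves (9).

Define $f_j=(1-\alpha)/t_j$ on sound words and $f_j=0$ on other words. Then $0\le f_j\le1$.

**Step 4: the gain from a recognised gap.** For a sound word at level $j$, put $P=(I-aa^*)^{1/2}$. By (9),
$$\tau(P^2)=1-\alpha^2-\sigma^2\ge t_j(f_j-16t_j),\qquad\tau(P^4)\le4\|I-a\|_2^2\le100t_j^2.$$
Hölder's inequality gives $\tau(P)^2\tau(P^4)\ge\tau(P^2)^3$. Since $t_j\le\theta/64$,
$$f_j\ge\theta/2\quad\Longrightarrow\quad\beta^2\ge t_j\theta^3/6400.\tag{10}$$

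For a word at level $j+1$, let $u,v$ be the values of $f_j$ on its children, and put $g=(u^2+v^2)/2$. If the word is sound, then
$$0\le f_{j+1}\le\frac{u+v}2-\frac{\gamma}{2t_j}.$$
In particular, $f_{j+1}^2\le g$ for every word.

Now suppose that the word is sound, its gap lies in $S_j$, and $g\ge\theta^2$. Then $\max(u,v)\ge\theta$, and there are two cases.

- If $\min(u,v)<\theta/2$, then $g-f_{j+1}^2\ge(u-v)^2/4\ge\theta^2/16$.
- Otherwise, (8) and (10) give $f_{j+1}\le(u+v)/2-\theta^3/25600$, so $g-f_{j+1}^2\ge\theta^4/51200$.

In both cases,
$$g-f_{j+1}^2\ge10^{-5}\theta^4.\tag{11}$$

**Step 5: choosing the sets.** Let $G_j$ be the event that both children of $W$ are sound, $W=\hat y(Z)$, and $g\ge\theta^2$. This event does not depend on $S_j$. Choose $S_j$ to maximise $\mathbb P(G_j\cap\{Z\in S_j\})$.

Put $\varphi_j=\mathbb Ef_j(W_{\ell_j})^2$. Both children have the law of $W_{\ell_j}$, so $\mathbb Eg=\varphi_j$, and the sequence $\varphi_j$ is nonincreasing. Suppose that $\varphi_L>2\theta^2$. As $g\le1$, we have $\mathbb P(g\ge\theta^2)\ge\theta^2$ at every level. Thus $\mathbb P(G_j)\ge\theta^2/2$ for large $N$. Lemma 4.2 and (11) give
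$$\varphi_j-\varphi_{j+1}\ge10^{-5}\theta^4\cdot\frac{\theta^2}{2k}\,2^{-2k\kappa_j/\theta^2}.$$
Choose $c'_\eta$ small enough in terms of $\theta$. By (5), the last factor is then at least $(\log N)^{-1/4}$ for at least $L/2$ indices. Since $L\asymp\sqrt{\log N}$, the total decrease exceeds $\varphi_0=1$ for large $N$. This contradiction shows that $\varphi_L\le2\theta^2$. Accounting for unsound windows, the level-$L$ program satisfies
$$\mathbb E[1-\alpha(W_{\ell_L})]\le\sqrt2\,\theta t_L+o(1).\tag{12}$$

**Step 6: amplification.** Choose an integer $r$, depending only on $\theta$, with $\theta^{-1/2}\le2^rt_L<2\theta^{-1/2}$. Repeat Step 2 another $r$ times, with gaps of length $k$ and empty sets $S_j$. The final length $\ell$ is at most $\sqrt N$ for large $N$, and the final $\alpha$ is a product of $2^r$ level-$L$ values. For $u,v\in[-1,1]$ we have $1-uv\le(1-u)+(1-v)$. Hence (12) gives
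$$\mathbb E[1-\alpha(W_\ell)]\le2\sqrt{2\theta}+o(1)\le\eta.$$

For uniform input, a level-$j$ gap lies in $S_j$ with probability at most $2^{-n_j/2}$. Outside an event of probability $2^{L+r}2^{-n_0/2}=o(1)$, no gap at any level lies in its set. In that case,
$$\alpha=(1-t_0)^{2^{L+r}}\le\exp(-\theta^{-1/2}).$$
Therefore $\mathbb E\alpha(R_\ell)\le\eta$ for large $N$. ∎

### B.3 Removing non-lattice outputs

**Lemma B.1.** Let $Y\in\mathbb R^N$ have a discrete law. For every $M$,
$$\big\|\mathbb E[\mathbf 1_{Y\in\Sigma^N}\,\mathcal U_M(Y)]-\Phi_X(M)\big\|_2\le D(X,Y).$$

*Proof.* Fix $y\notin\Sigma^N$. We first find a map into $\mathfrak{su}(2)$ whose feature is $I$ on $\Sigma^N$ but not at $y$.

Send $(1/N,1)$ and $(1/N,-1)$ to $SU(2)$-conjugates $P$ and $Q$ of ${\rm diag}(2\pi i,-2\pi i)$. Step $j$ then contributes $\exp(u_jP+v_jQ)$, where $u_j=(1+y_j)/2$ and $v_j=(1-y_j)/2$. Steps in $\Sigma$ contribute $I$, and the remaining steps have $u_jv_j\ne0$.

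Suppose that the product is $I$ for all such $P,Q$. By holomorphic continuation, it is $I$ for all $SL_2(\mathbb C)$-conjugates, including
$$P=\begin{pmatrix}2\pi i&\zeta\\0&-2\pi i\end{pmatrix},\qquad Q=\begin{pmatrix}2\pi i&0\\\zeta&-2\pi i\end{pmatrix},\qquad\zeta=re^{i\pi/4}.$$
For a remaining step, $u_jP+v_jQ$ has eigenvalues $\pm\lambda_j$ with $\lambda_j^2=iu_jv_jr^2-4\pi^2$. Choose the sign so that $\operatorname{Re}\lambda_j\to\infty$ as $r\to\infty$. Then $e^{-\lambda_j}\exp(u_jP+v_jQ)$ converges to a rank-one spectral projection $\Pi_j$ of $\left(\begin{smallmatrix}0&u_j\\v_j&0\end{smallmatrix}\right)$.

The eigenlines of this matrix satisfy $v_jx_1^2=u_jx_2^2$. So different increments share no eigenline, and equal increments give the same projection. Consecutive projections therefore have nonzero product. As they have rank one, their whole product is nonzero. But it is also the limit of $e^{-\sum_j\lambda_j}I$, which is zero. This contradiction gives the required map.

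Take its direct sum with the zero map of order one. The normalised trace of the resulting feature is $1$ on $\Sigma^N$ and has modulus less than $1$ at $y$. Enumerate the non-lattice values of $Y$, and tensor together $n$ copies of these features for each of the first $n$ values. The normalised traces $\chi_n$ are bounded by $1$ and converge to $\mathbf 1_{\Sigma^N}$ at every value of $Y$.

Tensor products of unitary features are unitary features, and the normalised partial trace contracts $\|\cdot\|_2$. Hence
$$\|\mathbb E[\chi_n(Y)\mathcal U_M(Y)]-\Phi_X(M)\|_2\le D(X,Y).$$
Dominated convergence finishes the proof. ∎

### B.4 The entropy bound

*Proof of Theorem 3.1(1).* We may assume that $Y$ is discrete. Put $p=\mathbb P(Y\in\Sigma^N)$. Lemma B.1 with $M=0$ gives $p\ge1-\varepsilon\ge2/3$. Let $\nu$ be the law of $Y$ conditioned on $\Sigma^N$. Then $H(Y)\ge\frac23H(\nu)$, and
$$\|p\,\Phi_\nu(M)-\Phi_X(M)\|_2\le\varepsilon\quad\text{for every }M.\tag{13}$$

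Suppose that $H(\nu)\le c'_{1/20}\log N\log\log N$. Apply Lemma A.1 to the program of Proposition 4.4 with $\eta=1/20$. Consider the functional that averages, over the $N$ diagonal blocks, the normalised trace of the upper left corner. Its norm with respect to $\|\cdot\|_2$ is $\sqrt2$. At most a fraction $N^{-1/2}$ of windows wrap around, so (13) gives
$$\frac{\sqrt2}3\ge\sqrt2\,\varepsilon\ge\frac23\cdot\frac{19}{20}-\frac1{20}-\frac4{\sqrt N}.$$
This is false for large $N$. Therefore
$$H(\nu)>c'_{1/20}\log N\log\log N.\tag{14}$$

For large $N$, the interval $[\sqrt N,N]$ contains at least $\log N/15$ powers of $128$. One of them, $n$, satisfies
$$\kappa:=h(n)-h(n/128)\le15\bar H/\log N.$$
Lemma 4.2 with $g=1$ gives a $128$-separated set $S$ with $\mathbb P(W_n\in S)\ge2^{-7-128\kappa}$. On the other hand, $\mathbb P(R_n\in S)\le2^{-n/2}\le\varepsilon$.

Apply Lemma A.1 to the program $\chi$ of Lemma 4.3(1), and take normalised traces in (13). We obtain $\frac23\,2^{-7-128\kappa}\le2\varepsilon$. Hence
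$$H(\nu)\ge\frac{\log N}{1920}\log\frac1\varepsilon-2\log N.\tag{15}$$
Averaging (14) and (15) proves the claim for large $N$. ∎

## C Collapsed generators and genuine samples

### C.1 The upper bound

*Proof of Proposition 3.2 and Theorem 3.1(2).* Put $L=\lceil\log N\rceil$ and $\lambda=\varepsilon/(9L^2)$. On every finite vertex set there is a regular multigraph of degree $\lambda^{-O(1)}$ whose averaging operator has norm at most $\lambda$ on mean-zero functions. One may take a power of a lazy expander of bounded degree [6].

We use the INW recursion. At level zero, the seed is one uniform sign. At level $j+1$, it is a uniform directed edge of such a graph on the level-$j$ seeds. The output concatenates the outputs at the two endpoints. After $L$ levels there are $2^{O(L\log(L/\varepsilon))}$ seeds. Let $Y$ be the first $N$ output letters.

For a contraction $A$, put $\delta(A,v)=\|v\|^2-\|Av\|^2$. Consider any program of length $2^j$. Let $A$ be its mean under the uniform law and $B$ its mean under the level-$j$ generator. We prove by induction that
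$$|\langle u,(B-A)v\rangle|\le e_j\sqrt{\delta(A^*,u)\,\delta(A,v)},\qquad e_j=3j\lambda.\tag{16}$$
This is clear for $j=0$.

Inequality (16) has two consequences, together with their adjoint versions:
$$\|(B-A)v\|^2\le e_j^2\,\delta(A,v),\qquad\delta(B,v)\le(1+2e_j)\,\delta(A,v).\tag{17}$$
The first follows from $\delta(A^*,u)\le\|u\|^2$. For the second, expand $\|Av+(B-A)v\|^2$ and apply (16) with $u=Av$, using
$$\delta(A^*,Av)=\langle v,A^*A(I-A^*A)v\rangle\le\delta(A,v).$$

Now split a program of length $2^{j+1}$ into halves, with means $A_i,B_i$ and errors $E_i=B_i-A_i$. Put $A=A_1A_2$ and $\Delta=\sqrt{\delta(A^*,u)\delta(A,v)}$. We have
$$\delta(A,v)=\delta(A_2,v)+\delta(A_1,A_2v),\qquad\delta(A^*,u)=\delta(A_1^*,u)+\delta(A_2^*,A_1^*u).$$
By (16), Cauchy–Schwarz and (17),
$$|\langle u,(E_1A_2+A_1E_2)v\rangle|\le e_j\Delta,\qquad|\langle u,E_1E_2v\rangle|\le e_j^2\Delta.$$

Let $V_i$ be the value of half $i$ at a uniform level-$j$ seed. The random vectors $V_1^*u$ and $V_2v$ have variances $\delta(B_1^*,u)$ and $\delta(B_2,v)$. Expansion and (17) therefore give
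$$|\langle u,(B-B_1B_2)v\rangle|\le\lambda(1+2e_j)\Delta.$$
Since $e_j^2\le\lambda$ and $2e_j\le1$, the three errors sum to at most $(e_j+3\lambda)\Delta$. This proves (16).

Finally, pad $\mathcal U_M$ with identity steps to length $2^L$. We have $e_L\le\varepsilon$, so (16) gives the operator norm bound and hence $D(X,Y)\le\varepsilon$. Summing the first inequality of (17) over an orthonormal basis gives
$$\|\Phi_Y(M)-\Phi_X(M)\|_{\rm HS}^2\le\varepsilon^2\big(m-\|\Phi_X(M)\|_{\rm HS}^2\big)=\varepsilon^2\,\mathbb E\|\mathcal U_M(X)-\Phi_X(M)\|_{\rm HS}^2.\qquad∎$$

### C.2 The empirical measure

*Proof of Proposition 3.3.* Put $n'=\lfloor N/128\rfloor$ and $n=128n'$. Two cyclic windows of length $n'$, taken from different samples or from different positions in one sample, agree with probability $2^{-n'}$. In the second case, the $n'$ equality constraints form a forest, because an interval of this length contains no complete orbit of a nonzero rotation of $\mathbb Z/N$.

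With probability at least $1-(sN)^22^{-n'}=1-o(1)$, all these windows are distinct. The set $S$ of all cyclic windows of length $n$ in the sample is then $128$-separated. Lemmas 4.3(1) and A.1 give a map $M$ with
$$\tau(\Phi_{\widehat X}(M))=1,\qquad\tau(\Phi_X(M))=|S|2^{-n}\le2^{-n/2}.$$
Hence $D(X,\widehat X)\ge1-2^{-n/2}$. ∎
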